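# Optimal Regret against the Offline Optimum in Budget-Aware Control of Edge Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin, Jiao, Qian, Zhang and Lu control federated learning on streaming data under a rental budget $B$. They state a regret of order $B^{2/3}+VB^{1/3}$ against the offline optimum, where $V$ measures the variation of the stream, but their proof compares with the weaker per-epoch optimum. We determine the regret against the offline optimum that knows the whole stream, all prices and the mean delays, and that has its own stopping time. The rate depends on the discrepancy $D$ of the inputs, a measure of non-stationarity in which fluctuations may cancel. For fixed edge gaps, our controller has regret and constraint violation $\mathcal O(V+D\log(e+B/D)+\log B)$ without knowing $V$ or $D$. We prove a matching lower bound, including the logarithm that multiplies $D$. The variation can be replaced by the error of any forecast, which gives logarithmic regret on all periodic inputs.**

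***Index Terms*—Federated Learning, Budget, Offline Optimum, Discrepancy.**

## I. Introduction

In the model of Jin et al. [1], a controller decides in each epoch how many local iterations the devices run and which edge aggregates their models. Training ends when the rental budget $B$ is exhausted. The aim is to minimize total latency subject to a convergence constraint and load constraints.

The main result of [1], its Theorem 2, states a regret of $\mathcal O(\tau_B^{\nu_1}+\log\tau_B)$, where $\tau_B=\Theta(B)$ is the stopping time. The underlying bound is $\mathcal O(\tau_B^{2/3}+(\hat V_1+\hat V_2)\tau_B^{1/3})$, with $\hat V_1$ and $\hat V_2$ the variations of the per-epoch minimizers and of the constraints. That bound compares with decisions that are feasible in every single epoch. Competing with the offline optimum raises three further difficulties.

First, the optimum moves work between epochs. It trains more when computation is cheap, and this can save $\Theta(B)$ latency.

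Second, the optimum has its own stopping time. The best edge therefore depends on the cost of local training.

Third, iteration counts are integers. The dual function has kinks and flat pieces, so a small error in a multiplier can change the decisions by a large amount.

Existing results do not give sharp rates here. Dynamic regret bounds [3]–[6] use comparators that are feasible in each epoch. Bounds against the offline optimum for non-stationary inputs [8]–[10] contain a term of order at least $\sqrt B$, and those of [9], [10] charge every deviation from the average input.

We prove that the regret is
$$\mathcal O\big(V+\min\{W,\ D\log(e+B/D)\}+\log B\big)$$
for fixed edge gaps. Here $V$ is the cumulative forecast error, $W$ is the sum of the per-epoch deviations, and $D\le W$ is the largest *net* deviation over an interval. The constraint violation obeys the same bound on every run. The main idea is to use the centroid of the set of nearly optimal multipliers, which removes any need for curvature or non-degeneracy.

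We also prove that $V+D\log(e+B/D)$ is the minimax rate for all $1\le V,D\le B$. In particular, bounded variation alone cannot make both regret and violation sublinear against this benchmark, so [1, Theorem 2] needs an additional quantity such as $D$.

## II. Motivation, Modeling, and Formulation

### A. Background and Motivation

**Case Study:** Suppose that each of $T$ epochs runs one or two iterations, at latency $H_t$ per iteration. Convergence requires two iterations in at least half of the epochs. Let $H_t$ alternate between $1/8$ and $3/8$.

The offline optimum does the extra work in the cheap epochs and pays $5T/16$. A per-epoch comparator pays $3T/8$, even if it may randomize. Zero regret against the latter is thus compatible with linear regret against the former. The deviations of $H_t$ from its mean sum to $T/8$ in absolute value, while their net sum over any interval is at most $1/8$. Our bounds exploit this cancellation.

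### B. System Settings and Models

There are $N$ devices and a finite set $\mathcal E$ of edges. In epoch $t$ the controller sees the current prices $r_{et}$, which [1, Table II] does not list as posterior. It picks an iteration count $\rho_t\in\{1,\dots,K\}$ and an edge $e_t$. It then observes the per-iteration delays $h_{it}$, the convergence coefficient $\varpi_t$, and the transmission and aggregation delay $\psi_{e_tt}$ of the chosen edge.

The *inputs* $(h_{it},\varpi_t,r_{et})$ form an arbitrary sequence fixed in advance. The delay vectors $(\psi_{et})_e$ are i.i.d. over epochs, with unknown means $\mu_e$. Following [1], let
$$f_t(\rho)=\rho\sum_ih_{it},\qquad g_{t0}(\rho)=\frac{\varpi_t\rho^{-\alpha}}{\varepsilon}-1,\qquad g_{ti}(\rho)=\rho h_{it}-\pi,$$
where $\alpha\in(1/2,1)$, $\varepsilon$ is the target loss, and $\pi$ is the load limit. The vector $\boldsymbol g_t$ has $m=N+1$ coordinates.

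Let $B_t=B-\sum_{u\le t}r_{e_uu}$, and let $\tau$ be the last $t$ with $B_t\ge0$. We rescale so that $f_t,\psi_{et}\in[0,1]$, $\boldsymbol g_t\in[-1,1]^m$ and $r_{et}\in[\kappa,1]$ with $\kappa>0$. We take $B\ge2$. Then
$$B_\tau<1,\qquad B-1<\tau\le T:=\lfloor B/\kappa\rfloor .$$

### C. Problem Formulation and Algorithmic Goal

**Control Problem:** The benchmark is
$$\mathcal P^*=\min_{\{\rho_t,e_t\}}\ \sum_{t\le\tau}\big(f_t(\rho_t)+\mu_{e_t}\big)\quad\text{s.t.}\quad\sum_{t\le\tau}\boldsymbol g_t(\rho_t)\preceq\mathbf 0,$$
where each plan has its own $\tau$. Imposing the load limit on the benchmark in every epoch, as problem $\mathbb P$ of [1] does, can only increase $\mathcal P^*$. Our upper bounds therefore cover that version too.

**Algorithmic Goal:** We bound
$$regret=\mathbb E\sum_{t\le\tau}\big(f_t(\rho_t)+\psi_{e_tt}\big)-\mathcal P^*,\qquad fit=\max_j\Big[\sum_{t\le\tau}g_{tj}(\rho_t)\Big]^+ .$$

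The definition in [1] also lets the optimum see the delay samples in advance. No algorithm can compete with that optimum. For two equally priced edges with independent fair $\{0,1\}$ delays, it pays an expected delay of $1/4$ per epoch, while every online algorithm pays $1/2$. We therefore use mean delays in $\mathcal P^*$.

## III. Online Algorithm Design

### A. Problem Decomposition

Let $\varsigma$ be the margin in Assumption 2 below. Put $\Theta=1+2/\varsigma$, $M=1+2\Theta$, and $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|_1\le\Theta\}$. For functions on $\Lambda$, $\|\cdot\|$ is the supremum norm. Define
$$L_t(\rho,\lambda)=f_t(\rho)+\lambda^\top\boldsymbol g_t(\rho),\qquad \phi_t(\lambda)=\min_\rho L_t(\rho,\lambda),\qquad \chi_t(\gamma)=\min_e(\mu_e-\gamma r_{et}).$$
Then $|L_t|\le M$ on $\Lambda$, and $\phi_t$ is concave and continuous. Algorithm 1 controls the multiplier $\lambda$. Algorithm 2 runs alongside it and learns $\gamma$, the latency per unit of budget.

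Before epoch $t\ge2$ the controller holds a forecast $\hat L_t$ of $L_t$, produced by any deterministic rule from the past inputs. Let
$$\delta_t=\max_\rho\|L_t(\rho,\cdot)-\hat L_t(\rho,\cdot)\|,\qquad V=\sum_{t=2}^T\delta_t .$$
The default is $\hat L_t=L_{t-1}$, for which $V$ is the variation of the stream. For a fixed system this is $\mathcal O(1+\hat V_2)$, because the total variation of a bounded scalar sequence is at most twice its upward variation plus its range.

### B. Control of Local Model Updates

Let $C_t(\lambda)=\sum_{u\le t}L_u(\rho_u,\lambda)$, which is affine in $\lambda$. The look-ahead length is $n_t=\frac12\min\{t,B_t\}$, so $|n_t-n_{t-1}|\le\frac12$. Time is divided into stages, and stages into phases.

**Algorithm 1** (one stage, starting after epoch $s\ge0$)

1. Set $q=\lfloor n_s/(2m+2)\rfloor$. If $q=0$, the stage is *short*: it is a single epoch with $\rho=1$.
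2. Otherwise the stage is *long* and consists of epochs $s+1,\dots,s+q$. Let $\hat\phi$ be the average of $\phi_u$ over the last $\lceil n_s\rceil$ epochs. Set the tolerance $a=M$. For $s\le t\le s+q$, write
$$\Psi_t=C_t+(s+n_s-t)\hat\phi,\qquad U_t=\max_\Lambda\Psi_t .$$
3. To start a phase after epoch $p$ (initially $p=s$), let $\lambda_c$ be the centroid of
$$\mathcal K=\{\lambda\in\Lambda:\Psi_p(\lambda)\ge U_p-8(m+1)a\}.$$
4. In each epoch $t$ of the phase, play $\rho_t\in\arg\min_\rho\hat L_t(\rho,\lambda_c)$. Then compute
$$R_t=\sum_{p<u\le t}\big(L_u(\rho_u,\cdot)-\phi_u\big),\qquad F_t=\sum_{p<u\le t}(\phi_u-\hat\phi).$$
5. If $t=s+q$, end the stage. Otherwise, if $\|F_t\|>a$, double $a$ and start a new phase. Otherwise, if $R_t(\lambda_c)>a$, start a new phase with the same $a$.

A long stage always completes, since $q\le B_s$. The decisions are integers, so no rounding is needed.

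### C. Control of Global Model Aggregation

Let $\iota=\log(2|\mathcal E|T)$ and $S=|\mathcal E|\iota$. If edge $e$ has been used $j\ge1$ times before epoch $t$, let $\underline\mu_{et}$ be its average observed delay minus $\sqrt{\iota/j}$. For an unused edge let $\underline\mu_{et}=0$. Divide time into consecutive blocks $I_k$ of lengths $b_1=\lceil4/\kappa\rceil$ and $b_{k+1}=\lfloor(1+\kappa/2)b_k\rfloor$.

**Algorithm 2** (starting from $\gamma_1=0$)

1. In epoch $t\in I_k$, choose $e_t$ attaining $y_t=\min_e(\underline\mu_{et}-\gamma_kr_{et})$.
2. After block $I_k$, set
$$\gamma_{k+1}=\gamma_k+\frac1{b_k}\Big(\max_\Lambda\sum_{t\in I_k}\phi_t+\sum_{t\in I_k}y_t\Big).$$

## IV. Theoretical Analysis

**Assumption 1:** The bounds of Section II-B hold, and $\kappa$ is known.

**Assumption 2:** For a known $\varsigma\in(0,1]$, each epoch has a distribution over iteration counts under which the mean of $\boldsymbol g_t$ is at most $-\varsigma\mathbf 1$.

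This is Slater's condition for the integer problem. The condition in [1] allows a real interior point, which does not ensure that the integer problem is feasible. Unlike [1], we do not require $\varsigma$ to exceed the one-step change of the constraints. Constants in $\mathcal O(\cdot)$ depend only on $N$, $\kappa$ and $\varsigma$.

Fix any *reference distribution* over single-epoch inputs that satisfy these assumptions, for example the empirical distribution of the first $T$ epochs. The algorithms do not know it, and the results hold for every choice. Let $\bar\phi$ and $\bar\chi$ be the means of $\phi$ and $\chi$ under it.

Let $\lambda^*$ maximize $\bar\phi$ on $\Lambda$, with value $v^*$. Since $\bar\phi(0)\ge0$ and $\bar\phi(\lambda)\le1-\varsigma\|\lambda\|_1$,
$$0\le v^*\le1,\qquad\|\lambda^*\|_1\le1/\varsigma. \tag{1}$$
The slopes of $\bar\chi$ lie in $[-1,-\kappa]$. Hence $v^*+\bar\chi(\gamma)=0$ has a unique root $\gamma^*$, and $\gamma^*\in[0,2/\kappa]$. Define the gaps
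$$\Delta_{et}=\mu_e-\gamma^*r_{et}-\chi_t(\gamma^*)\ge0.$$
Let $\Delta$ be the least positive gap over $t\le T$, or $\infty$ if there is none.

For an interval $I$ of epochs, let $D(I)$ be the maximum over subintervals $J\subseteq I$ of
$$\max\Big\{\Big\|\sum_{t\in J}(\phi_t-\bar\phi)\Big\|,\ \Big|\sum_{t\in J}\big(\chi_t(\gamma^*)-\bar\chi(\gamma^*)\big)\Big|\Big\}.$$
The **discrepancy** is $D=D([1,T])$. Also put
$$W=\sum_{t\le T}D(\{t\}),\qquad\mathcal D=\min\{W,\ D\log(e+B/D)\},$$
with $\mathcal D=0$ if $D=0$. Note that $D\le\mathcal D$.

**Lemma 1.** *Every edge sequence, with its stopping time $\tau$, satisfies*
$$\gamma^*(B-1)-D\ \le\ \tau v^*+\sum_{t\le\tau}(\mu_{e_t}-\Delta_{e_tt})\ \le\ \gamma^*B+D .$$
*Moreover, $\mathcal P^*\ge\gamma^*(B-1)-2D$.*

*Proof.* See Appendix A. □

**Lemma 2.** *A phase run with tolerance $a$ increases $U_t$ by at most $9(m+1)a$.*

*Proof.* See Appendix B. □

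**Lemma 3.** *Whichever edges are chosen, Algorithm 1 ensures*
$$\max_\Lambda C_\tau\le\tau v^*+\mathcal O(V+\mathcal D+\log B).$$

*Proof.* See Appendix C, which uses Lemma 2. □

**Lemma 4.** *Algorithm 2 ensures*
$$\mathbb E\sum_{t\le\tau}\Delta_{e_tt}=\mathcal O\big(1+\mathcal D+\min\{S/\Delta,\sqrt{SB}\}\big).$$

*Proof.* See Appendix D. □

**Theorem 1.** *On every run, $fit=\mathcal O(V+\mathcal D+\log B)$.*

**Theorem 2.** *The regret against the offline optimum satisfies*
$$regret=\mathcal O\big(V+\mathcal D+\log B+\min\{S/\Delta,\sqrt{SB}\}\big).$$

*Proof of both theorems.* See Appendix E. □

For fixed $|\mathcal E|$ and $\Delta$, the last term is $\mathcal O(\log B)$. If upper bounds on $V$ and $\mathcal D$ are known and are $o(B)$, a small margin gives $fit=0$ for large $B$, with regret of the same order in those bounds (Appendix E).

**Corollary 1.** *For a fixed system and $B\to\infty$, the regret and the fit are $\mathcal O(\log B)$ in each of the following cases:*

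*(i) Prices are constant, the distances of the stream from a limit are summable, and the default forecast is used.*

*(ii) The inputs are periodic with an unknown period $P$, and the forecast extends the shortest period of the observed history.*

*Proof.* In (i), take the limit as reference. Then $V,W=\mathcal O(1)$. In (ii), take the distribution of one period, so that $D=\mathcal O(P)$. The shortest period of the history never decreases, never exceeds $P$, and increases after each wrong forecast. Hence $V=\mathcal O(P)$. In both cases $\Delta$ is bounded below independently of $B$. □

The bound stated in [1] is of order $B^{2/3}$ in case (i). It is vacuous in case (ii) unless the stream is constant.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $B\ge648$ and $1\le V_0,D_0\le B$. For every online algorithm, possibly randomized, there is an instance with variation $V\le V_0$ and discrepancy $D\le D_0$ on which*
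$$regret+2\,\mathbb E[fit]\ \ge\ c\big(V_0+D_0\log(e+B/D_0)\big).$$
*The instance has one device, one edge, $K=2$, $\varsigma=1/6$ and $\kappa\ge1/2$.*

*Proof.* See Appendix F. □

Since $\log B=\mathcal O(D_0\log(e+B/D_0))$ for $D_0\ge1$, Theorems 1–3 determine the minimax rate throughout this range for fixed edge gaps. Taking $V_0=1$ and $D_0=B$ gives a linear lower bound under bounded variation.

The upper bounds never use the particular form of $f_t$ and $\boldsymbol g_t$. They apply to any online allocation problem with finitely many actions and $m$ long-term constraints that satisfies Assumptions 1 and 2. If each input is seen before the decision, the same proofs apply with $\hat L_t=L_t$ and $V=0$.

## V. Related Works

**Per-Epoch Comparators:** The analysis of local updates in [1] follows the saddle-point method of Chen, Ling and Giannakis [2]. That paper also bounds the gap to the offline optimum, by adding $T$ times the variation of the dual functions. For constant prices and the first epoch as reference, this product is at least $W$.

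Later work obtains square-root dynamic regret in the horizon and path length [3], [4], bounds that improve with predictions [5], and zero violation for slowly changing constraints [6]. These results use comparators that are feasible in every epoch. The basic obstruction to comparators that are feasible only on average is due to Mannor, Tsitsiklis and Yu [7].

**Offline Comparators and Budgets:** The closest results are in online allocation. Balseiro, Lu and Mirrokni [8] obtain square-root regret for i.i.d., ergodic and periodic random inputs. Jiang, Li and Zhang [9] prove the rate $\max\{\sqrt T,W_T\}$, where $W_T$ sums the Wasserstein deviations of the input laws from their average. Liu, Jiang and Li [10] combine such a measure with local variation for bandits with knapsacks.

These papers treat random inputs and hard packing constraints, and we do not improve their i.i.d. rates. On individual sequences, our bound removes the $\sqrt T$ term and lets deviations cancel. Logarithmic or polylogarithmic regret is known for i.i.d. inputs under distributional conditions [11], [12].

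Several ingredients are borrowed. Re-solving is a standard control method [13], and geometric schedules for learning multipliers appear in [14]. Algorithm 2 combines confidence bounds [15], applied to budgets in [16], with Dinkelbach's parametrization of a ratio [17]. Centroids are familiar from cutting-plane methods. To our knowledge, the centroid rule of Lemma 2, the discrepancy bound and its matching lower bound are new.

## VI. Conclusion

For fixed edge gaps and $1\le V,D\le B$, the minimax rate of regret plus fit against the offline optimum is $V+D\log(e+B/D)$. One controller attains it without knowing $V$ or $D$. We have not optimized the dependence on the number of devices, and we make no claim of computational efficiency when that number is large.

## Appendix

### A. Proof of Lemma 1

By the definitions of $\Delta_{et}$ and $\gamma^*$,
$$\tau v^*+\sum_{t\le\tau}(\mu_{e_t}-\Delta_{e_tt})=\gamma^*\sum_{t\le\tau}r_{e_tt}+\sum_{t\le\tau}\big(\chi_t(\gamma^*)-\bar\chi(\gamma^*)\big).$$
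The total rent lies in $(B-1,B]$, and the last sum has absolute value at most $D$. This proves the first claim.

A feasible plan satisfies
$$\sum_{t\le\tau}f_t(\rho_t)\ge\sum_{t\le\tau}L_t(\rho_t,\lambda^*)\ge\sum_{t\le\tau}\phi_t(\lambda^*)\ge\tau v^*-D.$$
Add $\sum_{t\le\tau}\mu_{e_t}$, and apply the first claim with $\Delta_{et}\ge0$. □

### B. Proof of Lemma 2

We use the Minkowski–Radon theorem [18]: if a convex body $\mathcal K\subset\mathbb R^m$ has centroid $\lambda_c$ and $\lambda\in\mathcal K$, then $\lambda'=\lambda_c-(\lambda-\lambda_c)/m$ lies in $\mathcal K$. Our $\mathcal K$ is a convex body, because $\Psi_p$ is concave and continuous and $a>0$.

Write $A=8(m+1)a$. Consider a time $t\ge p$ of the phase at which $R_t(\lambda_c)\le a$ and $\|F_t\|\le a$. We show that $U_t\le U_p+A$. Observe that
$$\Psi_t=\Psi_p+R_t+F_t,\qquad R_t\ge0. \tag{2}$$

*Points of $\mathcal K$.* Fix $\lambda\in\mathcal K$, with $\lambda'$ as above. For a function $u$ on $\Lambda$, put
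$$\mathcal Ju=(m+1)u(\lambda_c)-u(\lambda)-m\,u(\lambda').$$
This functional is linear and vanishes on affine functions. Since $\lambda,\lambda'\in\mathcal K$,
$$(s+n_s-p)\,\mathcal J\hat\phi=\mathcal J\Psi_p\le(m+1)A .$$
Also,
$$\frac{t-p}{s+n_s-p}\le\frac{q-(p-s)}{n_s-(p-s)}\le\frac q{n_s}\le\frac1{2m+2}.$$
Hence $(t-p)\mathcal J\hat\phi\le A/2$. The function $R_t+F_t+(t-p)\hat\phi$ is affine, and $R_t(\lambda')\ge0$. Therefore
$$\begin{aligned}
R_t(\lambda)&\le R_t(\lambda)+mR_t(\lambda')\\
&=(m+1)R_t(\lambda_c)+\mathcal JF_t+(t-p)\mathcal J\hat\phi\\
&\le3(m+1)a+A/2\ \le\ A-2a .
\end{aligned}$$
By (2),
$$\Psi_t(\lambda)\le\Psi_p(\lambda)+A-a\qquad\text{for all }\lambda\in\mathcal K. \tag{3}$$

*Points outside $\mathcal K$.* Let $\lambda^\circ$ maximize $\Psi_p$, and let $\lambda\in\Lambda\setminus\mathcal K$. Some point $\lambda''$ strictly between them has $\Psi_p(\lambda'')=U_p-A$. By (3) and (2),
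$$\Psi_t(\lambda'')\le U_p-a\le\Psi_t(\lambda^\circ).$$
Concavity of $\Psi_t$ gives $\Psi_t(\lambda)\le\Psi_t(\lambda'')\le U_p$. Together with (3), this proves $U_t\le U_p+A$.

The two conditions on $t$ hold just before the last epoch of the phase. That epoch changes $\Psi$ by at most $2M\le(m+1)a$. The total increase is thus at most $9(m+1)a$. □

### C. Proof of Lemma 3

*One long stage.* Define the window of the stage starting after $s$ as $(s-\lceil n_s\rceil,\,s+q]$. Let $D_s$ be its discrepancy, and let $V_s$ be the sum of $\delta_t$ over the stage. Then
$$n_s\|\hat\phi-\bar\phi\|\le D_s, \tag{4}$$
so $\|F_t\|\le2D_s$ throughout the stage. There are three kinds of phases.

- A phase that ends in a doubling has $a<2D_s$. These tolerances sum to at most $4D_s$.
- The last phase has $a\le M+4D_s$.
- Every other phase ends with $a<R_t(\lambda_c)$. Since $\rho_u$ minimizes the forecast, epoch $u$ contributes at most $2\delta_u$ to $R_t(\lambda_c)$. These tolerances sum to at most $2V_s$.

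Lemma 2 now gives
$$U_{s+q}-U_s\le9(m+1)(M+8D_s+2V_s). \tag{5}$$

*Joining the stages.* Define
$$\bar U_t=\max_\Lambda\{C_t+n_t(\bar\phi-v^*)\}-tv^*,$$
so that $\bar U_0=0$. Since $\bar\phi\le v^*$ and $n_{s+q}\ge n_s-q$, inequality (4) yields
$$\bar U_{s+q}\le U_{s+q}+D_s-(s+n_s)v^*,\qquad\bar U_s\ge U_s-D_s-(s+n_s)v^* .$$
By (5), a long stage increases $\bar U$ by $\mathcal O(1+D_s+V_s)$.

A short stage increases $\bar U$ by at most $2M$. It requires $\min\{s,B_s\}<4m+4$, so there are $\mathcal O(1)$ short stages. Finally, $n_\tau<1/2$ gives $\max_\Lambda C_\tau\le\tau v^*+\bar U_\tau+M$. Hence
$$\max_\Lambda C_\tau\le\tau v^*+\mathcal O\Big(1+V+\sum_{\text{long stages}}(1+D_s)\Big). \tag{6}$$

*Counting.* Consider the long stages with $n_s\in[2^j,2^{j+1})$. Each has length at least $2^j/(4m+4)$. Each starts at a time with $s<2^{j+2}$ or $B_s<2^{j+2}$, and such times lie in two intervals of length at most $2^{j+2}/\kappa$. There are therefore $\mathcal O(1)$ such stages for each $j$, and $\mathcal O(\log B)$ in total.

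A window has length at most $2n_s$, so $D_s=\mathcal O(\min\{D,n_s\})$. Thus
$$\sum D_s=\mathcal O\Big(\sum_{0\le j\le\log_2B}\min\{D,2^j\}\Big)=\mathcal O\big(D\log(e+B/D)\big).$$

If epoch $t$ lies in the window of stage $s$, then $|t-s|\le n_s$, and so $n_t\in[n_s/2,\,3n_s/2]$. Each epoch therefore lies in $\mathcal O(1)$ windows. Since $D(I)\le\sum_{t\in I}D(\{t\})$, we also have $\sum D_s=\mathcal O(W)$. Substituting these bounds in (6) completes the proof. □

### D. Proof of Lemma 4

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the average of the first $j$ samples of each edge is within $\sqrt{\iota/j}$ of its mean for every $j\le T$. Gaps are at most $1+2/\kappa$, so the complementary event contributes $\mathcal O(1)$. We work on the good event.

If epoch $t$ is the $j$-th use of $e_t$, put $z_t=\sqrt{8\iota/j}$. Then $\underline\mu_{et}\le\mu_e$ for all $e$, and $\mu_{e_t}-\underline\mu_{e_tt}\le z_t$. Write $d_k=\gamma_k-\gamma^*$. For $t\in I_k$,
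$$\chi_t(\gamma_k)-z_t\le y_t\le\chi_t(\gamma_k),\qquad\Delta_{e_tt}\le z_t+|d_k|. \tag{7}$$
The second bound follows by comparing $e_t$ with an edge attaining $\chi_t(\gamma^*)$, since their prices differ by at most one. By Cauchy–Schwarz, $\sum_{t\in I_k}z_t\le6\sqrt{Sb_k}$.

*The error of $\gamma_k$.* We have $\chi_t(\gamma_k)=\chi_t(\gamma^*)-\tilde r_td_k$ for some $\tilde r_t\in[\kappa,1]$. For a completed block, both $\max_\Lambda\sum_{I_k}\phi_t$ and $-\sum_{I_k}\chi_t(\gamma^*)$ are within $D(I_k)$ of $b_kv^*$. The update rule and (7) give
$$|d_{k+1}|\le(1-\kappa)|d_k|+\frac{2D(I_k)+6\sqrt{Sb_k}}{b_k}.$$
Since $(1+\kappa/4)b_k\le b_{k+1}\le(1+\kappa/2)b_k$,
$$b_{k+1}|d_{k+1}|\le(1-\kappa/2)\,b_k|d_k|+3D(I_k)+9\sqrt{Sb_k}.$$
Set $X_1=b_1\gamma^*$ and $X_{k+1}=(1-\kappa/2)X_k+3D(I_k)$. Induction gives
$$b_k|d_k|\le X_k+\frac{18}\kappa\sqrt{Sb_k}.$$
The blocks are disjoint and grow geometrically, and $D(I_k)=\mathcal O(\min\{D,b_k\})$. As in Appendix C, the discrepancies of the completed blocks sum to $\mathcal O(\mathcal D)$. Hence $\sum_kX_k=\mathcal O(1+\mathcal D)$ over the blocks that start.

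*Summing the gaps.* By (7), for $t\in I_k$,
$$\Delta_{e_tt}\le3\max\Big\{z_t,\ \frac{18}\kappa\sqrt{S/b_k},\ \frac{X_k}{b_k}\Big\}.$$
Fix $\theta>0$, and charge each epoch with $\Delta_{e_tt}\ge\theta$ to a term attaining the maximum.

- The first term is charged only during the first $72\iota/\theta^2$ uses of an edge. Its total is $\mathcal O(S/\theta)$.
- The second is charged only in blocks with $b_k=\mathcal O(S/\theta^2)$. Each contributes $\mathcal O(\sqrt{Sb_k})$, and the geometric sum is $\mathcal O(S/\theta)$.
- The third contributes at most $3\sum_kX_k=\mathcal O(1+\mathcal D)$.

The uncharged epochs contribute at most $\theta T$, and nothing if $\theta=\Delta$. Taking $\theta=\Delta$ or $\theta=\sqrt{S/B}$ proves the lemma. If $\Delta=\infty$, all gaps vanish. □

### E. Proofs of Theorems 1 and 2

Let $\boldsymbol u_j$ be the $j$-th unit vector. By (1), $\lambda^*+\boldsymbol u_j\in\Lambda$. Also $C_\tau(\lambda^*)\ge\sum_{t\le\tau}\phi_t(\lambda^*)\ge\tau v^*-D$. Lemma 3 gives
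$$\sum_{t\le\tau}g_{tj}(\rho_t)=C_\tau(\lambda^*+\boldsymbol u_j)-C_\tau(\lambda^*)\le\mathcal O(V+\mathcal D+\log B).$$
This is Theorem 1.

Both $e_t$ and the event $\{t\le\tau\}$ are determined before the delays of epoch $t$ are drawn. The expected latency is therefore $\mathbb E[C_\tau(0)+\sum_{t\le\tau}\mu_{e_t}]$. By Lemmas 3 and 1, it is at most
$$\gamma^*B+D+\mathbb E\sum_{t\le\tau}\Delta_{e_tt}+\mathcal O(V+\mathcal D+\log B).$$
Subtract $\mathcal P^*\ge\gamma^*(B-1)-2D$ and apply Lemma 4. This is Theorem 2. □

*Zero fit.* Run Algorithm 1 on $\boldsymbol g_t+\zeta\mathbf 1$, where $0\le\zeta\le\varsigma/2$, and leave Algorithm 2 unchanged. Every Lagrangian, forecast and dual function gains the same term $\zeta\|\lambda\|_1$, so forecast errors and discrepancies are unaffected. The bound $M$ remains valid. The new $\lambda^*$ has norm at most $2/\varsigma$, and $v^*$ rises by at most $\Theta\zeta$.

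Let $G$ be a known upper bound on the right side of Theorem 1, including its constant. The argument above gives $\sum_{t\le\tau}g_{tj}(\rho_t)\le G-\zeta\tau$. If $G/(B-1)\le\varsigma/2$, choosing $\zeta=G/(B-1)$ gives $fit=0$ and adds $\mathcal O(G)$ to the regret.

### F. Proof of Theorem 3

*The instances.* Take one device with $h_{1t}=H_t\in[1/8,3/8]$. Let $\pi=1$, $K=2$ and $\varpi_t/\varepsilon=2/(1+2^{-\alpha})$. Then
$$g_{t0}(1)=\eta,\qquad g_{t0}(2)=-\eta,\qquad\eta=\frac{1-2^{-\alpha}}{1+2^{-\alpha}}>\frac16 .$$
Also $g_{t1}\le-1/4$, so $\rho=2$ verifies Assumption 2. The single edge has delay zero and price $\kappa=B/T$, for an even integer $T\in[B,2B]$ chosen below. Every run lasts $T$ epochs. On $\Lambda$, both $L_t$ and $\phi_t$ are Lipschitz in $H_t$ with an absolute constant.

The optimum runs two iterations in the cheaper half of the epochs. Let $h$ be a median of $H_1,\dots,H_T$, and put $x_t=\rho_t-1$. The cheaper half sums to $hT/2-\sum_t(h-H_t)^+$. Consequently
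$$\sum_tf_t(\rho_t)-\mathcal P^*+\frac h{2\eta}\sum_tg_{t0}(\rho_t)=\sum_t\big[(H_t-h)x_t+(h-H_t)^+\big]. \tag{8}$$
Call epoch $t$ *wrong* if $H_t>h$ and $x_t=1$, or if $H_t<h$ and $x_t=0$. The right side of (8) is the sum of $|H_t-h|$ over the wrong epochs. Since $h/(2\eta)<2$, its expectation is at most $regret+2\mathbb E[fit]$.

We construct two random streams, all of whose realizations satisfy $V\le V_0$ and $D\le D_0$. Below, $c_0>0$ is a sufficiently small absolute constant.

*The variation term.* Take any even $T\in[B,2B]$ and $\beta=c_0V_0/B$. In each consecutive pair of epochs, present $1/4-\beta$ and $1/4+\beta$ in an independent, uniformly random order. With the uniform distribution on these two values as reference, $D=\mathcal O(\beta)\le1$ and $V=\mathcal O(\beta T)\le V_0$. For $h=1/4$, the first epoch of each pair is wrong with probability $1/2$. The expectation of (8) is at least $\beta T/4\ge c_0V_0/4$.

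*The discrepancy term.* We may assume $D_0\le B/648$, since replacing a larger $D_0$ by $B/648$ changes the claimed bound by a constant factor. Put
$$n=\Big\lfloor\log_{81}\frac B{8D_0}\Big\rfloor\ge1 .$$
Let $P$ be the least multiple of $8\cdot3^n$ with $9^nP\ge B$. Set $T_k=9^kP$, $T=T_n$ and $\beta=c_0D_0/P$. Then $B\le T\le B+8\cdot27^n\le2B$. Moreover $P\ge8D_09^n$, so $\beta9^n\le c_0/8$.

Draw independent uniform signs $\xi_0,\dots,\xi_{n-1}$, and put $s_k=\beta3^{-k}$. Let $\nu_0$ be the point mass at $p_0=1/4$. The distribution $\nu_k$ will have an atom of mass $3^{-k}$ at $p_k$. Obtain $\nu_{k+1}$ by splitting this atom equally among
$$p_k,\qquad p_{k+1}=p_k+\xi_ks_k,\qquad p_k+2\xi_ks_k .$$
All atoms lie within $2\beta$ of $1/4$. Every $p_j$ with $j>k$ lies within $s_k/2$ of $p_{k+1}$, and hence strictly between the two outer atoms of this split. It follows that the points $p_k$ are distinct, that $h=p_n$ is a median of $\nu_n$, and that
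$$\xi_k(h-p_k)\ge s_k/2\qquad(0\le k<n). \tag{9}$$

Set $H_t=p_0$ for $t\le T_0$. Since $\nu_{k+1}\ge\nu_k/3$, the measure $(9\nu_{k+1}-\nu_k)/8$ is a probability distribution, and its masses are multiples of $1/P$. List its $P$ values, with multiplicity, in increasing order, and call this list a *sweep*. Fill epochs $T_k+1,\dots,T_{k+1}$ with $8\cdot9^k$ copies of it.

By induction, the first $T_k$ inputs have empirical distribution $\nu_k$. They depend only on $\xi_0,\dots,\xi_{k-1}$. Counting the first $P$ epochs as a sweep, there are $9^n$ sweeps, so $V=\mathcal O(\beta9^n)\le1$.

Take $\nu_n$ as reference, and let $u$ be any 1-Lipschitz function. The $k$-th split changes the mean of $u$ by at most $3^{-k}s_k=\beta9^{-k}$. Hence
$$\Big|\sum_{t\le T_k}u(H_t)-T_k\int u\,d\nu_n\Big|\le T_k\sum_{j\ge k}\beta9^{-j}\le\frac98\beta P .$$
At the ends of sweeps between $T_k$ and $T_{k+1}$, the signed deviation interpolates linearly between its values at those two times. Inside a sweep it changes by at most $4\beta P$. Every prefix, and therefore every interval, has deviation $\mathcal O(\beta P)$. Since prices are constant, $D=\mathcal O(\beta P)\le D_0$.

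Finally, fix $k<n$. Exactly $3^kP$ of the first $T_k$ epochs have $H_t=p_k$. The decisions in those epochs are independent of $\xi_k$, even if the algorithm sees $H_t$ before deciding. By (9), each is wrong with probability $1/2$ and then costs at least $s_k/2$. These epochs contribute at least $3^kPs_k/4=c_0D_0/4$ in expectation.

The sets of epochs for different $k$ are disjoint. The expectation of (8) is therefore at least
$$nc_0D_0/4=\Omega\big(D_0\log(e+B/D_0)\big).$$

In each construction, some fixed stream attains at least the average. The larger of the two lower bounds is at least half their sum. □
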